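# Exponential Overextraction by Parallel Analysis Across Coordinate Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of components selected by column-permutation parallel analysis can change under an orthogonal change of coordinates. This study determines that number in a model where the correct answer is known. The data are $n$ Gaussian observations in dimension proportional to $n$, with isotropic noise and $r$ detectable factors of bounded strength, where $1\ll r\ll n^{1/3}$. In every basis whose individual coordinate variances stay below the detection threshold, the selected count satisfies
$$\log\widehat r=(1+o_{\mathbb P}(1))\min\{\pi r/\sqrt2,\ \log n\}.$$
Parallel analysis therefore reports exponentially many components. A sharp transition occurs at $r=(\sqrt2/\pi)\log n$, above which a positive fraction of all components is retained. An explicit equation gives this fraction in terms of the population eigenvalues and the coordinate variances. Among these bases, a uniformly random rotation maximizes it. An orthogonally invariant, trace-matched Gaussian reference attains the same maximum, so restoring invariance does not make the count valid.

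## 1 Introduction

A component count is usually read as the number of directions that carry structure. Parallel analysis (PA) is a standard way to obtain one, in applications ranging from test scores to language-model activations. It compares the $k$-th observed eigenvalue with a quantile of the $k$-th eigenvalue of a reference matrix and stops when a comparison fails (Horn, 1965; Buja and Eyuboglu, 1992).

Karasan (2026) showed that the permutation version can return different counts for two parameterizations of the same language model. That work leaves open what the count measures in any one basis, how far it can move between bases, and whether an invariant reference would repair it.

This study answers these questions in the spiked covariance model. The model is favorable to PA: the noise is exactly permutation invariant, and every factor produces an eigenvalue separated from the noise. Nevertheless, PA does not stop near the true rank.

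The cause is an offset in the comparison. After $r$ factors have been accepted, the $j$-th noise eigenvalue is compared with threshold number $r+j$. The observed spectrum thus leads by $r$ positions, and PA continues until this lead is lost. Eigenvalues fluctuate so little that losing $r$ positions by chance takes about $e^{\pi r/\sqrt2}$ comparisons. If that many are not available, PA stops only after a deterministic drift has reduced the lead, and this drift depends on the basis.

There are four main results.

- **A limit law for the count.** Theorem 2 gives the exponential rate, the critical number of factors, and the retained fraction above the transition.
- **A description of the permutation thresholds.** Theorem 1 locates all relevant thresholds simultaneously to within $o(r)$ positions, however slowly $r$ grows. Factors may load on only a few coordinates.
- **A limitation of invariant references.** The trace-matched isotropic reference and a random rotation both give the largest limiting fraction (Corollary 2).
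- **A range of order $n$ over the orthogonal orbit.** This range occurs with $O(\log n)$ true factors, in a regime where the previously available lower bound is zero (Section 4).

## 2 Related Work

The argument draws on the theory of PA, on eigenvalue rigidity, and on permutation mixtures.

### 2.1 Parallel Analysis and Invariance

Karasan (2026) proved that aligning a coordinate with the leading sample eigenvector forces a count of zero, and derived a lower bound on the range of counts over all rotations. That paper also lists the trace-matched isotropic Gaussian reference as an equivariant alternative to permutation.

Dobriban (2020) proved that, for a fixed number of delocalized factors, PA selects the components separated above the noise edge and none of fixed index separated below it. Components at the edge, where the overextraction studied here begins, are left undecided. Dobriban and Owen (2019) allow a growing number of factors but use a single edge threshold. Hong, Sheng, and Dobriban (2020) prove consistency of a sign-flip method with a positive margin and explain overextraction caused by heterogeneous noise. They also note that componentwise comparison is more prone to overextraction than comparison with the edge.

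Saccenti and Timmerman (2017) question the componentwise comparison beyond the first eigenvalue, whereas simulations often favor traditional PA (Lim and Jahng, 2019). These works do not determine the size of the count produced by the classical rule.

### 2.2 Eigenvalue Fluctuations and Permutation Mixtures

Sharp maxima of eigenvalue counting functions were obtained by Claeys et al. (2021) for unitary ensembles. Bourgade, Lopatto, and Zeitouni (2023) treated the bulk of Wigner matrices and $\beta$-ensembles, and the constant $\sqrt2/\pi$ appears in their work. The real Wishart version needed here must extend to the spectral edge, so it is proved in the appendices. The proof follows the loop-equation method of Johansson (1998), as developed by Bourgade, Mody, and Pain (2022), and the standard truncated second-moment argument (see Berestycki, 2017). The resolvent calculation for the factors uses the method presented by Pastur and Shcherbina (2011).

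The decoupling lemma below is related to the bounds on permutation mixtures of Han and Niles-Weed (2024). The partition generating function in its proof also arises in the detection of correlated Gaussian databases (Elimelech and Huleihel, 2023).

## 3 Setup and Theoretical Analysis

Put $N=n-1$, $\gamma=d/N$, and $V=\mathbf 1^\perp\subset\mathbb R^n$. A *white matrix* $Z$ has $d$ independent standard Gaussian columns in $V$. A centered Gaussian sample with covariance $I+A$ can be written as
$$X=Z(I+A)^{1/2}.$$
In distribution, the reparameterization $X\mapsto XR$ replaces $A$ by $R^\top AR$.

Write $S(Y)=Y^\top Y/N$, and let $X^\pi$ be obtained by permuting the entries of each column independently and uniformly. For fixed $\alpha\in(0,1)$, define
$$t_k=\inf\{t:\mathbb P_\pi(\lambda_k(S(X^\pi))\le t)\ge1-\alpha\},$$
$$\widehat r=\max\{m\ge0:\lambda_k(S(X))>t_k\text{ for all }k\le m\}.$$
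Here $\mathbb P_\pi$ is conditional on the data. This is the ideal rule analyzed by Karasan (2026).

**Assumption 1.** As $n\to\infty$, $\gamma$ converges in $(0,\infty)$. The deterministic matrix $A\succeq0$ has rank $r$, with $r\to\infty$ and $r=o(n^{1/3})$. Its nonzero eigenvalues $\sqrt\gamma\,a_i$ and diagonal entries $\sqrt\gamma\,b_j$ satisfy, for a fixed $c_0>0$,
$$1+c_0\le a_i\le1/c_0,\qquad b_j\le1-c_0.$$

The value $1$ is the threshold at which a spike separates from the noise (Baik and Silverstein, 2006). Thus every factor is detectable, and no single coordinate is a detectable spike. The basis enters through the $b_j$, which satisfy $\sum_jb_j=\sum_ia_i$.

Assumption 1 is in force throughout. Constants $c,C>0$ may depend on any parameter that has been fixed. A sequence of events is *negligible* if, for every fixed $C$, its probability is eventually at most $e^{-Cr}$. A union of $e^{O(r)}$ uniformly negligible events is negligible.

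### 3.1 The Observed Spectrum

Let $x(y)=1+\gamma+\sqrt\gamma\,y$, so that the noise spectrum corresponds to $y=2\cos\varphi\in[-2,2]$. Define
$$\mathcal N_Y(y)=\#\{k:\lambda_k(S(Y))>x(y)\},\qquad T(y)=\#\{k:t_k>x(y)\}.$$
The Marchenko–Pastur prediction for $\mathcal N_Z(y)$ is
$$F(2\cos\varphi)=\frac{2d}{\pi}\int_0^\varphi\frac{\sin^2t}{1+\gamma+2\sqrt\gamma\cos t}\,dt,$$
with $F=0$ above $2$. Put $H=\mathcal N_Z-F$. The *grid points* $y_j=2\cos\varphi_j$ are defined by $F(y_j)=j$, starting from $y_0=2$. Also set
$$\mathcal I=\{y\in[-\tfrac14,2]:F(y)\le e^{4r}\},\qquad j_{\max}=\lfloor\min\{e^{3r},F(0)\}\rfloor,\qquad c_*=\frac{\sqrt2}{\pi},$$
and let $y_*=w_*+1/w_*>2$, where $w_*=1/(1+c_0/2)$.

For $a\ne1$, define
$$\xi(a,\varphi)=\frac1\pi\arg(1-ae^{-\mathrm i\varphi})\in[0,1],\qquad \xi(a,0)=\mathbf 1\{a>1\}.$$
For a list $a$, write $\Xi_a(\varphi)=\sum_i\xi(a_i,\varphi)$. The lead of the observed spectrum over the thresholds will be described by
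$$D(\varphi)=\Xi_a(\varphi)-\Xi_b(\varphi).$$

**Lemma 1 (Shape of the Lead).** *The functions $\Xi_a$ and $\Xi_b$ are $Cr$-Lipschitz. The function $D$ is convex, $D(0)=r$, and $D(\pi/2)\le-cr$.*

*Proof.* With $w=e^{-\mathrm i\varphi}$,
$$\pi\,\partial_\varphi\xi=\operatorname{Re}\frac{aw}{1-aw}=-\frac12+\frac{1-a^2}{2|1-aw|^2}.$$
This derivative has modulus at most $a/c_0$. It increases in $\varphi$ when $a>1$ and decreases when $a<1$. Finally, $\pi\xi(a,\pi/2)=\arctan a$. The bounds $\arctan b_j\ge\pi b_j/4$ and $\arctan a_i\le\pi/4+(a_i-1)/2$ give $\pi D(\pi/2)\le-(\pi/4-1/2)\sum_i(a_i-1)$. ∎

The next lemma measures how much of the lead can be lost by chance.

**Lemma 2 (Extremes of the Noise Count).** *Fix $\varepsilon\in(0,1)$. Each of the following holds with probability tending to one.*

*(a) $|H(y_j)|\le(c_*+\varepsilon)\log(1+j)+\varepsilon r$ for all $0\le j\le F(0)$.*

*(b) For a given sequence $k\to\infty$ with $k\le F(0)$, some $j\in[(1-\varepsilon)k,k]$ satisfies $H(y_j)\le-(c_*-\varepsilon)\log k$.*

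The factors add an almost deterministic amount to this count. The statement allows a large rank because it will also be applied to the diagonal of $A$.

**Lemma 3 (Spectral Shift).** *Let $A'\succeq0$ be deterministic, with rank $o(n)$, trace $O(r)$, and eigenvalues $\sqrt\gamma\,a'_i$, where $a'_i\in[0,1-c_0]\cup[1+c_0,1/c_0]$. Put $X'=Z(I+A')^{1/2}$. For each $\varepsilon>0$, the event*
$$|\mathcal N_{X'}(y)-\mathcal N_Z(y)-\Xi_{a'}(\varphi)|>\varepsilon r$$
*is negligible, uniformly in $y=2\cos\varphi\in\mathcal I$. For any deterministic sequence $y\to y_*$, the event $\mathcal N_{X'}(y)\ne\#\{i:a'_i>1\}$ is negligible.*

Appendices B.1 and B.2 contain the proofs.

### 3.2 The Permutation Thresholds

Permuted columns remain dependent through their empirical distributions. The following lemma shows that this dependence is small enough to be removed.

Let $J=\{j:A_{jj}>(r/n^3)^{1/4}\}$, so that $|J|\le C(rn)^{3/4}=o(n)$. Let $\sigma^2$ be the average of $1+A_{jj}$ over $j\notin J$. Let $\bar X$ have independent isotropic Gaussian columns in $V$, with variance $1+A_{jj}$ for $j\in J$ and $\sigma^2$ otherwise.

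**Lemma 4 (Decoupling).** *Let $E$ be a measurable set of matrices that is invariant under permutations within columns and under relabeling of columns. If $\{\bar X\in E\}$ is negligible, then $\mathbb P(X\in E)\to0$.*

A second difficulty is that the thresholds depend on the data. When $r$ is of order $\log n$ or smaller, a single permuted spectrum has errors of order $r$ at some positions. Its conditional quantiles are much more stable.

**Lemma 5 (Conditional Concentration).** *For fixed $\varepsilon,\alpha'>0$, the event*
$$\mathbb P_\pi\bigl(|\mathcal N_{Z^\pi}(y)-F(y)|>\varepsilon r\bigr)>\alpha'$$
*is negligible, uniformly in $y\in\mathcal I$.*

These lemmas are proved in Appendices B.3 and B.4. Together with Lemma 3, they locate the thresholds.

**Theorem 1 (Threshold Locations).** *With probability tending to one, $T(y_*)=0$. Moreover,*
$$\max_{0\le j\le j_{\max}}|T(y_j)-j-\Xi_b(\varphi_j)|=o_{\mathbb P}(r).$$

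*Proof.* The thresholds have both invariances required by Lemma 4. It therefore suffices to show that failure, with tolerance $\varepsilon r$, is negligible for $\bar X$.

Write $\bar X=\sigma Z(I+A')^{1/2}$, with $A'$ diagonal and supported on $J$. Since $\sigma^2-1=O(r/n)$,
$$0\le A'_{jj}\le A_{jj},\qquad\sum_{j\in J}(A_{jj}-A'_{jj})=o(r).$$
Diagonal scaling commutes with permutation within columns. Hence $\mathcal N_{\bar X^\pi}(y)=\mathcal N_{Z^\pi(I+A')^{1/2}}(y')$, where $x(y')=x(y)/\sigma^2$. For the grid points in question, $y'\in\mathcal I$ and $y-y'=O(r/n)$. Because $-F'(y)=d\sin\varphi/(\pi x(y))$,
$$F(y')=F(y)+\frac{\sin\varphi}{\pi}\sum_{j\notin J}b_j+o(r)=F(y)+\sum_{j\notin J}\xi(b_j,\varphi)+o(r).\tag{1}$$

The matrix $Z^\pi$ is white. Apply Lemma 3 to it, use Markov's inequality to pass to conditional probabilities, and add Lemma 5. Outside a negligible event, $\mathcal N_{\bar X^\pi}(y)$ is within $\varepsilon r$ of $F(y)+\Xi_b(\varphi)$ with conditional probability greater than $\max\{\alpha,1-\alpha\}$.

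By definition, $T(y)\ge k$ exactly when $\mathbb P_\pi(\mathcal N_{\bar X^\pi}(y)\ge k)>\alpha$. Thus $T(y)$ lies in the same interval, and a union bound covers the grid. The last assertion of Lemma 3 gives $T(y_*)=0$ in the same way. ∎

### 3.3 The Selected Count

By Lemma 1, there is a unique $\varphi^*\in[0,\pi/2)$ with
$$D(\varphi^*)=\min\{r,\ c_*\log n\}.\tag{2}$$

**Theorem 2 (Law of the Component Count).** *Under Assumption 1, for every fixed $\alpha\in(0,1)$,*
$$\frac{\log\widehat r}{\min\{\pi r/\sqrt2,\ \log n\}}\longrightarrow1\quad\text{in probability},\tag{3}$$
*and*
$$\widehat r=F(2\cos\varphi^*)+o_{\mathbb P}(n).\tag{4}$$
*In particular, $\widehat r=o_{\mathbb P}(n)$ if $\limsup r/\log n\le\sqrt2/\pi$. If $\liminf r/\log n>\sqrt2/\pi$, then $\widehat r\ge cn$ with probability tending to one.*

*Proof.* All statements below hold with probability tending to one. Lemma 3 and Theorem 1 give $\mathcal N_X(y_*)=r$, $T(y_*)=0$, and, uniformly in $j\le j_{\max}$,
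$$\mathcal N_X(y_j)-T(y_j)=D(\varphi_j)+H(y_j)+o(r).\tag{5}$$
They also give $T(y_0)=o(r)$ and $T(y_j)-T(y_{j-1})=o(r)$. Two criteria follow for any deterministic $k\to\infty$ with $k\le j_{\max}$.

*Continuation.* Suppose $D(\varphi_k)\ge(c_*+\varepsilon)\log k+2\varepsilon r$. By Lemma 1, $D$ decreases on $[0,\varphi_k]$. Lemma 2(a) and (5) then give $\mathcal N_X(y_{j-1})\ge T(y_j)$ for $1\le j\le k$. This also holds for $j=0$ if $y_{-1}=y_*$.

Every threshold $t_m$ with $m\le T(y_k)$ lies in some interval $(x(y_j),x(y_{j-1})]$ with $0\le j\le k$. Then $m\le T(y_j)\le\mathcal N_X(y_{j-1})$, so $\lambda_m(S(X))>t_m$. Consequently $\widehat r\ge T(y_k)\ge k-o(r)$.

*Stopping.* Suppose $D(\varphi_j)\le(c_*-\varepsilon)\log k-\varepsilon r$ for all $j\in[(1-\varepsilon)k,k]$. Lemma 2(b) and (5) give such a $j$ with $\mathcal N_X(y_j)<T(y_j)$. Comparison number $T(y_j)$ fails, so $\widehat r\le k+Cr$.

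To prove (3), fix a small $\delta>0$ and let $L=\min\{r/c_*,\log n\}$. For $k=\lfloor e^{(1-\delta)L}\rfloor$, one has $r\ll k\ll n$. Hence $\varphi_k\to0$ and $D(\varphi_k)=r-o(r)$, so continuation applies for small $\varepsilon$. Next take $k=\lceil e^{(1+\delta)r/c_*}\rceil$, which is at most $e^{3r}$. If $k\le F(0)$, stopping applies because $D\le r$. Otherwise $\widehat r\le n\le Ck$. Since $\widehat r\le n$ always, (3) follows.

For (4), convexity and $D(\pi/2)\le-cr$ imply
$$\frac{D(\varphi)-D(\varphi^*)}{\varphi-\varphi^*}\le-cr\qquad(0\le\varphi\le\pi/2,\ \varphi\ne\varphi^*).\tag{6}$$
The Lipschitz bound keeps $\varphi^*$ away from $\pi/2$. If $\varphi^*>2\delta$, then $r>c_*\log n$, and (6) gives continuation at $k=\lfloor F(2\cos(\varphi^*-\delta))\rfloor$.

For the upper bound, take $k=\lfloor F(2\cos(\varphi^*+2\delta))\rfloor\asymp n$. If $k>e^{3r}$, then (3) already gives $\widehat r=o(n)$. Otherwise $\log n\le Cr$. For small $\varepsilon$, the window $[(1-\varepsilon)k,k]$ contains only angles above $\varphi^*+\delta$, and (6) gives stopping. Letting $\delta\downarrow0$ proves (4).

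The final assertions follow because $\varphi^*\asymp(1-c_*\log n/r)_+$, by (6) and the Lipschitz bound. ∎

Since $r$ may grow arbitrarily slowly, the theorem also describes a large fixed number of factors.

**Corollary 1 (Fixed Rank).** *Fix $\alpha$, $c_0$, the limit of $\gamma$, and $\varepsilon>0$. For every sufficiently large fixed $r$, under the remaining conditions of Assumption 1,*
$$\liminf_{n\to\infty}\mathbb P\left(e^{(\pi/\sqrt2-\varepsilon)r}\le\widehat r\le e^{(\pi/\sqrt2+\varepsilon)r}\right)\ge1-\varepsilon.$$

*Proof.* Otherwise one can choose counterexamples with $r\to\infty$, $n\ge e^{3r}$, and $\gamma$ tending to its limit. They contradict (3). ∎

### 3.4 Limits of Invariant Reference Distributions

Let $\widehat r_{\rm iso}$ use the same selection rule with the reference $\widehat\sigma Z'$, where $Z'$ is an independent white matrix and $\widehat\sigma^2=\operatorname{tr}S(X)/d$. This count is exactly invariant under $X\mapsto XR$. Define $\varphi^*_{\rm iso}$ by (2), with $D$ replaced by
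$$D_{\rm iso}(\varphi)=\Xi_a(\varphi)-\frac{\sin\varphi}{\pi}\sum_ia_i.$$

**Corollary 2 (Invariance Maximizes the Retained Fraction).** *Theorem 2 holds for $\widehat r_{\rm iso}$ with $\varphi^*_{\rm iso}$ in place of $\varphi^*$. The same is true of permutation PA after an independent Haar rotation. Every basis satisfying Assumption 1 has $\varphi^*\le\varphi^*_{\rm iso}$.*

*Proof.* Since $\widehat\sigma^2=1+\operatorname{tr}A/d+O_{\mathbb P}(1/n)$, the expansion (1) and the pointwise bound (A.4) below give Theorem 1 with $\Xi_b$ replaced by $\pi^{-1}\sin\varphi\sum_ia_i$. Lemma 1 and the proof of Theorem 2 then apply to $D_{\rm iso}$.

After a Haar rotation, $\max_jb_j=O_{\mathbb P}((r+\log n)/n)$. Thus $D-D_{\rm iso}=o_{\mathbb P}(r)$ uniformly, and (6) proves the second assertion.

For the comparison, let $\varphi^\circ\in(0,\pi/2)$ solve $2\sin\varphi=\pi-\varphi$. For $0<\varphi\le\varphi^\circ$, put $\psi(b)=\pi\xi(b,\varphi)-b\sin\varphi$. Its derivative has the sign of $2\cos\varphi-b$, so $\psi$ first increases and then decreases. Also $\psi(0)=0$ and $\psi(1)=(\pi-\varphi)/2-\sin\varphi\ge0$. Hence $\psi\ge0$ on $[0,1]$, which gives $D\le D_{\rm iso}$ on $[0,\varphi^\circ]$.

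At $\varphi^\circ$, $\psi(1)=0$, so $\psi(a)<0$ for $a>1$ and $D_{\rm iso}(\varphi^\circ)<0$. Therefore $\varphi^*\le\varphi^*_{\rm iso}<\varphi^\circ$. ∎

## 4 A Worked Example

Take $d=N$, all $a_i=2$, and $\log n\ll r\ll n^{1/3}$. The population covariance has $r$ eigenvalues equal to $3$ and the rest equal to $1$. If each factor loads equally in magnitude on its own $s\ge3$ coordinates, the limiting form of (2) is
$$\arg(1-2e^{-\mathrm i\varphi})=s\arg\bigl(1-\tfrac2se^{-\mathrm i\varphi}\bigr).$$
After a Haar rotation, the right side becomes $2\sin\varphi$. In both cases, $\widehat r/d\to(\varphi-\sin\varphi)/\pi$.

**Table 1.** Limiting retained fractions for one population spectrum. The true fraction $r/d$ tends to zero. Entries are rounded solutions of the equations above.

| Coordinates and reference | Limit of $\varphi^*$ | Limit of $\widehat r/d$ |
|---|---|---|
| Three coordinates per factor, permutation | 0.60 | 0.011 |
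| Six coordinates per factor, permutation | 0.81 | 0.027 |
| Haar rotation, permutation | 0.97 | 0.046 |
| Any basis, isotropic reference | 0.97 | 0.046 |

All rows can be realized by rotating one data matrix, using rotations chosen independently of the sample. With balanced signs in the six-coordinate loadings, the second and third limits also occur within the LayerNorm subgroup $\{R:R\mathbf 1=\mathbf 1\}$.

More generally, suppose $\liminf r/\log n>c_*$. Corollary 2 and the zero-count orientation of Karasan (2026) show that the range of counts over the orthogonal orbit has order $n$. The lower bound in that paper counts eigenvalues above a level of order $\operatorname{tr}S/\sqrt n$. Here that level diverges while the eigenvalues stay bounded, so the bound is zero.

## 5 Discussion and Limitations

The results separate two sources of error. The exponential rate and the transition point come from the componentwise comparison and are the same in all admissible bases. Coordinate dependence determines how much of the noise spectrum is retained above the transition. Lowering $\alpha$ to another fixed level changes none of these limits.

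The theorems assume Gaussian data, isotropic noise, and centered but unstandardized coordinates. They do not cover bases in which a single coordinate is itself a detectable spike. Factor strengths are bounded. Stronger factors raise the reference spectrum and shorten the run of false acceptances, so the results are compatible with favorable simulations at small dimension. No experiments are reported, and no claim is made that language-model activations follow this model.

The thresholds are exact permutation quantiles. A finite permutation budget adds fluctuations that may alter the constant $c_*$. When $r/\log n\to\infty$, the bound (A.4) makes each replicate accurate on the entire grid, so the same proof covers any fixed budget.

## 6 Conclusion

In a Gaussian model with $r$ detectable factors of bounded strength, classical PA selects $e^{(\pi/\sqrt2+o(1))r}$ components until $r$ reaches $(\sqrt2/\pi)\log n$. Beyond that point, it selects a positive fraction of the spectrum, and equation (2) gives the dependence of that fraction on the basis. The isotropic reference removes this dependence by adopting the largest of the admissible fractions. Invariance alone therefore does not justify reading the count as a rank.

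## Appendix A. Estimates for White Matrices

Let $p=\min(N,d)$, $q=\max(N,d)$, $\kappa=\sqrt{p/q}$, and $\varrho=\kappa+1/\kappa$. Write the nonzero eigenvalues of $S(Z)$ as $x(\ell_1),\dots,x(\ell_p)$. The Wishart density of the $\ell_i$ on $(-\varrho,\infty)^p$ is proportional to
$$\prod_{i<j}|\ell_i-\ell_j|\prod_i(\ell_i+\varrho)^{(q-p-1)/2}e^{-\sqrt{pq}\,\ell_i/2}.$$
For $z=y+\mathrm i\eta$ with $\eta>0$, write $z=w+1/w$ with $|w|<1$. Then $\operatorname{Im}w<0$, and $w=e^{-\mathrm i\varphi}$ on $[-2,2]$. Put
$$g=\sum_{i\le p}\frac1{z-\ell_i},\qquad g_0=\frac{pw}{1+\kappa w},\qquad g_1=\frac p{w+\kappa},\qquad u=g-g_0.$$
Here $g_0=\int(z-\ell)^{-1}d\mu(\ell)$, where $\mu$ is the Marchenko–Pastur measure with mass $p$ and tail function $F$. Extend $H$ to the closed upper half-plane by
$$\pi H(z)=\sum_{i\le p}\arg(z-\ell_i)-\int\arg(z-\ell)\,d\mu(\ell).$$

For $0<\tau\le3$, define
$$\mathcal B_\tau=\{z:\tau/8\le2-y\le\tau,\ 0<\eta\le\tau\},\qquad K=p\tau^{3/2}.$$
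In this box, $F(y)\asymp K$, $|w|\asymp1$, and $|1-w|\asymp|\operatorname{Im}w|\asymp\sqrt\tau$. Set
$$m(z)=\tfrac12\arg(1-w^2),\qquad\Gamma(z,z')=\log\frac{|1-ww'|}{|1-w\bar w'|}.$$
Both $|1-ww'|$ and $|w-\bar w'|$ have order $\sqrt\tau$. The identity $z-\bar z'=(w-\bar w')(1-1/(w\bar w'))$ therefore gives
$$\Gamma(z,z')=\log\frac\tau{|z-\bar z'|}+O(1),\tag{A.1}$$
and the remainder has gradient $O(1/\tau)$.

### A.1 Exponential Moments

**Proposition A.1.** *Consider a bounded number of points $z_a\in\mathcal B_\tau$ and bounded real coefficients $t_a$. Suppose $\operatorname{Im}z_a\ge M\tau/K$, where $M$ exceeds a sufficiently large constant. Then*
$$\log\mathbb Ee^{\pi\sum_at_aH(z_a)}=\sum_at_am(z_a)+\frac12\sum_{a,b}t_at_b\Gamma(z_a,z_b)+O\Bigl(\frac{\log K}M\Bigr).$$

*Proof.* Let $f(\ell)=\sum_at_a\arg(z_a-\ell)$, and let $\mathbb E_t$ denote expectation under the law tilted by $\exp\sum_if(\ell_i)$. Integrate by parts along
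$$v(\ell)=\frac2{z-\ell}-\frac2{z+\varrho},$$
which vanishes at the boundary $-\varrho$. For bounded $\Phi$ with bounded derivatives, this gives
$$\mathbb E_t\Bigl[\Phi\Bigl((g-g_0)(g-g_1)-g'-\frac g{z+\varrho}+\sum_i(vf')(\ell_i)\Bigr)+\sum_iv(\ell_i)\partial_i\Phi\Bigr]=0.\tag{A.2}$$
The factorization uses $g_0+g_1=\sqrt{pq}-(q-p)/(z+\varrho)$ and $g_0g_1=p\sqrt{pq}/(z+\varrho)$.

*Step 1: a second-moment bound.* Work in
$$\Omega=\{\eta>0,\ -1-\eta/2\le y\le2+\eta,\ |z-2|\ge\tau/20\}.$$
There, $|z+\varrho|\asymp1+\eta$, $|g_0|\le Cp$, and $|g_1-g_0|\asymp p\min\{1,|z-2|^{1/2}\}$. The imaginary parts of $g$ and $g_1$ have opposite signs. For $\eta\le4$, $\operatorname{Im}g_1\ge c|g_1-g_0|$. For $\eta\ge4$, $|g|\le p/4$ and $|g_1|\ge p/2$. Hence, deterministically,
$$|g-g_1|\ge c\bigl(|\operatorname{Im}g|+|g_1-g_0|+|u|\bigr).$$

Take $\Phi=\bar u/(g-g_1)$, so that the first term of (A.2) is $|u|^2$. Using $\sum_i|z-\ell_i|^{-2}=|\operatorname{Im}g|/\eta$ and $|v|\le4/\eta$,
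$$|\Phi g'|+\Bigl|\frac{\Phi g}{z+\varrho}\Bigr|\le\frac{C|u|}\eta,\qquad\Bigl|\sum_iv(\ell_i)\partial_i\Phi\Bigr|\le\frac C{\eta^2}.$$
Also $|\Phi|\le C|u|/(p\sqrt\tau)$ and
$$\sum_i|f'(\ell_i)|\le C\sum_a|\operatorname{Im}g(z_a)|\le Cp\sqrt\tau+C\sum_a|u(z_a)|.$$
Thus $U(z)=\eta(\mathbb E_t|u(z)|^2)^{1/2}$ satisfies
$$U(z)^2\le CU(z)\bigl(1+M^{-1}\max_aU(z_a)\bigr)+C.$$
For large $M$, taking $z=z_a$ bounds $\max_aU(z_a)$. It follows that $U\le C$ on $\Omega$. Cauchy's formula on a disc of radius $\eta/4$ then gives $\mathbb E_t|u'|\le C/\eta^2$ throughout the vertical half-strip containing $\mathcal B_\tau$.

*Step 2: the tilted mean.* The function $f$ is a linear combination of the functions $\log(\zeta-\ell)$ with $\zeta\in\{z_a,\bar z_a\}$. Each contributes
$$-2\Bigl[\frac{g(z)-g(\zeta)}{\zeta-z}-\frac{g(\zeta)}{z+\varrho}\Bigr]\tag{A.3}$$
to $\sum_i(vf')(\ell_i)$.

Let $\eta_0=M\tau/K$, and take $z$ in the half-strip with $\eta\ge\eta_0$. Replacing $g$ by $g_0$ in (A.3) has expected error at most $C/(\eta_0\eta(1+\eta))$. For $\eta\le10$, this follows from the bound on $u$ if $|z-\zeta|\ge\max\{\eta,|\operatorname{Im}\zeta|\}/10$, and from the bound on $u'$ otherwise. For $\eta>10$, the total coefficient of $u(\zeta)$ is $O(\eta^{-2})$.

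Now take $\Phi=1$ in (A.2) and solve for $\mathbb E_tu$. The terms $u^2$, $u'$, and $u/(z+\varrho)$ obey the same error bound. Direct substitution gives the main terms:
$$-\frac{g_0'+g_0/(z+\varrho)}{g_1-g_0}=\frac d{dz}\,\frac12\log(1-w^2),$$
$$\frac{-2}{g_1-g_0}\Bigl[\frac{g_0(z)-g_0(\zeta)}{\zeta-z}-\frac{g_0(\zeta)}{z+\varrho}\Bigr]=-2\frac d{dz}\log\bigl(1-w(z)w(\zeta)\bigr).$$
The error in $\mathbb E_tu$ is at most $C\sqrt\tau/(M\eta\sqrt{\tau+\eta})$, whose integral over $\eta\ge\eta_0$ is $O(M^{-1}\log K)$. Integrating vertically from infinity and taking imaginary parts yields
$$\pi\,\mathbb E_tH(z_a)=m(z_a)+\sum_bt_b\Gamma(z_a,z_b)+O(M^{-1}\log K).$$
Replace $t$ by $st$, multiply by $t_a$, sum over $a$, and integrate over $s\in[0,1]$. ∎

**Corollary A.2.** *Let $K$ be large. Allow each $z_a$ either to lie in $\mathcal B_\tau$ with imaginary part at least $\tau\sqrt{\log K}/K$, or to be real with $\tau/4\le2-z_a\le0.9\tau$. Then*
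$$\log\mathbb Ee^{\pi\sum_at_aH(z_a)}\le\frac12\sum_{a,b}t_at_b\log\min\Bigl\{K,\frac\tau{|z_a-\bar z_b|}\Bigr\}+C\sqrt{\log K}.$$

*Proof.* Put $M=\sqrt{\log K}$, $\eta=M\tau/K$, and $\theta_z(\ell)=\pi^{-1}\arg(z-\ell)$. For real $y$, the arctangent formula gives
$$\bigl|\mathbf 1\{\ell>y\}-2\theta_{y+\mathrm i\eta}(\ell)+\theta_{y+2\mathrm i\eta}(\ell)\bigr|\le C\bigl(\theta_{y-\eta+\mathrm i\eta}(\ell)-\theta_{y+\eta+\mathrm i\eta}(\ell)\bigr).$$
Indeed, the left side is bounded and decays cubically in $|\ell-y|/\eta$, while the right side has order $\eta^2/(\eta^2+(\ell-y)^2)$. The latter has $\mu$-integral $O(M)$.

Each of $\pm H(y)$ is therefore at most $CM$ plus a fixed combination of four nonreal values of $H$, with coefficients summing to $\pm1$. Apply Proposition A.1. By (A.1), the substitution changes each kernel entry by $O(\log M)$. ∎

Two special cases will be used repeatedly. For fixed $t$ and $y\ge-0.7$,
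$$\log\mathbb Ee^{t\pi H(y)}\le\frac{t^2}2\log(2+F(y))+C\sqrt{\log(2+F(y))}.\tag{A.4}$$
When $F(y)$ is bounded, this follows by monotonicity from a grid point of large fixed index. For fixed $\delta\in(0,1)$ and real $y$ as in the corollary,
$$\log\mathbb Ee^{t\pi W}\le\frac{t^2\delta}2\log K+C\sqrt{\log K}\tag{A.5}$$
for both $W=H(y)-H(y+\mathrm i\tau K^{\delta-1})$ and $W=H(y+\mathrm i\tau K^{-\delta})$.

### A.2 Local Regularity

Include the zero eigenvalues by setting $\ell_i=-\varrho$ for $p<i\le d$, and define
$$s(z)=\frac1d\sum_{i\le d}\frac1{\ell_i-z},\qquad s_0(z)=-\frac w{1+\sqrt\gamma\,w}.$$
Then $s-s_0=-u/d$.

**Lemma A.3.** *There is a deterministic $\delta_n\to0$, with $\delta_n\ge r^{-1/10}$, such that outside a negligible event*
$$|s(y+\zeta r/d)-s_0(y)|\le\delta_n\quad\text{whenever }y\in\mathcal I,\ \operatorname{Im}\zeta\ge\delta_n,\ |\zeta|\le1/\delta_n.$$

*Proof.* By a diagonal argument, it suffices to treat a fixed $\delta$ in place of $\delta_n$. For each fixed $\varepsilon$, the following bounds hold outside a negligible event:

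1. $|H(y')-H(y)|\le\varepsilon r$ for $y\in\mathcal I$ and $|y'-y|\le r^2/n$.
2. $|H(y')|\le r^{3/2}+\log(1+F(y'))$ for $y'\ge-1/2$.
3. $\sup_{y'\in\mathbb R}|H(y')|\le\varepsilon n$.

Monotonicity reduces the first two bounds to grid points. In the first, there are $e^{O(r)}$ pairs, with indices differing by $O(r^2)$. For every fixed $t$, the difference has log-moment generating function $O(\log r+\sqrt r)$. This follows from (A.4) when the indices are $O(r^3)$ and from Corollary A.2 otherwise. Chernoff's inequality with arbitrarily large fixed $t$ gives the claim.

The second bound follows by summing the tails from (A.4) with $t=\pm\sqrt2$. The third follows from the Marchenko–Pastur law and the bounded-differences inequality on a finite grid, since changing one column changes a count by at most one. Its failure probability is at most $e^{-cn}$.

For $z=y+\zeta r/d$, integration by parts gives
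$$u(z)=\int_{\mathbb R}\frac{H(y')-H(y)}{(z-y')^2}\,dy'.$$
The region $|y'-y|\le r^2/n$ contributes $O(\varepsilon n/\delta)$. On the rest of $[-1/2,\infty)$, the numerator has modulus at most $Cr^{3/2}+\log(n|y'-y|)$, so the contribution is $O(n/\sqrt r)$. The region $y'<-1/2$ contributes $O(\varepsilon n)$. Choose $\varepsilon$ small and use the uniform continuity of $s_0$ near $[-1/4,2]$. ∎

## Appendix B. Proofs of the Main Technical Results

### B.1 Proof of Lemma 2

By (A.4) with $t=\pm\sqrt2$, the probability that (a) fails at index $j$ is at most $C(1+j)^{-1-c}e^{-cr}$. Summing proves (a).

For (b), one may assume that $\varepsilon$ is small. Take $\tau=(2-y_k)/0.9$, so that $K\asymp k$, and put $\Lambda=\log K$. The grid points in the window form a set $\mathcal G$ of size $\asymp K$ and spacing $\asymp\tau/K$, to which Corollary A.2 applies.

Fix a small $\delta$ with $1/\delta$ an integer, and let $h=\delta/8$. For $s\in\mathcal S=\{\delta,\delta+h,\dots,1-\delta\}$, define
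$$Y_s(y)=(m-\pi H)(y+\mathrm i\tau K^{-s})-(m-\pi H)(y+\mathrm i\tau K^{-\delta}),\qquad Y=Y_{1-\delta}.$$
By Proposition A.1 with $M=K^\delta$, the joint exponential moments of boundedly many of these variables equal those of a centered Gaussian family, up to a factor $1+o(1)$. If $|y-y'|=\tau K^{-\rho}$, then (A.1) shows that the Gaussian covariance of $Y_s(y)$ and $Y_{s'}(y')$ is
$$\Lambda\bigl(\min\{s,s',\rho\}-\delta\bigr)_++O(1).$$
It is $o(1)$ when $\rho\le\delta/2$, by the gradient bound in (A.1).

Let $v(y)$ be the Gaussian variance of $Y(y)$. Define
$$W(y)=e^{\sqrt2Y(y)-v(y)},\qquad E_y=\bigl\{|Y_s(y)-\sqrt2(s-\delta)\Lambda|\le h\Lambda\text{ for all }s\in\mathcal S\bigr\},$$
and let $\overline W$ be the average of $W(y)\mathbf 1_{E_y}$ over $\mathcal G$. Chernoff's inequality with parameters $\pm h$ gives $\mathbb E[W(y)\mathbf 1_{E_y^c}]\le CK^{-h^2/2}$. Hence $\mathbb E\overline W\to1$.

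In $\mathbb E\overline W^2$, pairs with $\rho\le\delta/2$ contribute at most $1+o(1)$. Pairs with $\delta/2<\rho<\delta$ have bounded expectations and form a vanishing fraction. For any remaining pair, let $s$ be the largest element of $\mathcal S$ not exceeding $\rho$. Use
$$\mathbf 1_{E_y}\le\exp\bigl\{-\sqrt2\,\bigl[Y_s(y)-\sqrt2(s-\delta)\Lambda-h\Lambda\bigr]\bigr\}.$$
The covariance formula then gives $\mathbb E[W(y)W(y')\mathbf 1_{E_y}]\le CK^{s-\delta+4h}$. These pairs form a fraction $O(K^{-s})$, so their total contribution is $O(K^{-\delta/2})$.

Thus $\overline W\to1$ in probability, and some $E_y$ occurs with probability tending to one. By (A.5) and a union bound, both variables in (A.5) are at most $2\sqrt\delta\,\Lambda/\pi$ in modulus throughout $\mathcal G$, again with probability tending to one. At the selected point,
$$\pi H(y)\le-\bigl(\sqrt2(1-2\delta)-h-4\sqrt\delta\bigr)\Lambda+O(1).$$
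Choosing $\delta$ small proves (b). ∎

### B.2 Proof of Lemma 3

*Step 1: reduction to a Gaussian perturbation.* Let $m=\operatorname{rank}A'$. Let $B$ be the $m\times m$ diagonal matrix with decreasing entries
$$\beta_j=\frac{x(y)\,a'_j}{1+\sqrt\gamma\,a'_j},\qquad a'_j>0.$$
The matrix $S(X')-x(y)$ is congruent to $S(Z)-x(y)+x(y)A'(I+A')^{-1}$. Condition on $L=\operatorname{diag}(\ell_1,\dots,\ell_d)$. By orthogonal invariance, $\mathcal N_{X'}(y)$ is distributed as the number of positive eigenvalues of $L-y+UBU^\top$, where $U$ is a Haar $d\times m$ frame. Since $x(y)=(1+\sqrt\gamma w)(1+\sqrt\gamma/w)$,
$$1+\beta_js_0(y)=\frac{1-a'_jw}{1+\sqrt\gamma\,a'_j}.\tag{B.1}$$
For $y\in\mathcal I$, this number has modulus at least $c$ and argument $\pi\xi(a'_j,\varphi)$.

Let $G$ be a standard Gaussian $d\times m$ matrix. The eigenvectors of $GBG^\top/d$ can be taken as $U$. Because $m=o(d)$, its ordered nonzero eigenvalues lie within factors $1\pm\varepsilon$ of the $\beta_j$, except with probability $e^{-cn}$. Hence $UBU^\top$ lies between $(1\pm\varepsilon)^{-1}GBG^\top/d$ in the semidefinite order. Such a rescaling changes $\sum_j\arg(1+\beta_js_0)$ by $O(\varepsilon r)$. It therefore suffices to treat $GBG^\top/d$.

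Taking the two Schur complements of $\left(\begin{smallmatrix}L-y&GB^{1/2}/\sqrt d\\ B^{1/2}G^\top/\sqrt d&-I\end{smallmatrix}\right)$ shows that the increase in the count equals the number of eigenvalues below $-1$ of
$$\mathcal K=\sum_ic_iv_iv_i^\top,\qquad c_i=\frac1{d(\ell_i-y)},$$
where the $v_i$ are independent $N(0,B)$ vectors.

Suppose first that $y\to y_*$. Except with probability $e^{-cn}$, all $\ell_i$ stay a fixed distance below $y$ and $|s(y)-s_0(y)|\le\varepsilon$. Bernstein's inequality on a net of size $9^m$ then gives $\|\mathcal K-s_0(y)B\|\le C\varepsilon$, with an exponentially small failure probability. The right side of (B.1) is bounded away from zero and is negative exactly when $a'_j>1$. This proves the last assertion of the lemma.

*Step 2: truncation.* Now let $y\in\mathcal I$ and $\varsigma=s_0(y)$, and fix $L$ satisfying Lemma A.3. For $\delta\in[\delta_n,1]$, let $\mathcal K_\delta$ omit the terms with $|\ell_i-y|<\delta r/d$. Write $\sum'$ for the sum over retained terms. Comparing term by term with the real and imaginary parts of $s(y+\mathrm i\delta r/d)$ gives
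$$\#\{\text{omitted terms}\}\le C\delta r,\qquad{\sum}'c_i^2\le\frac C{\delta r},\qquad\Bigl|{\sum}'c_i\Bigr|\le C.$$
In particular, $\mathbb E\operatorname{tr}\mathcal K_\delta^2\le C\operatorname{tr}B/\delta$. Put $\mathcal K^\circ=\mathcal K_{\delta_n}$, which differs from $\mathcal K$ by rank $o(r)$. The rank inequality gives
$$\mathbb E\,\#\{k:|\lambda_k(\mathcal K^\circ)|>M\}\le C\delta r+\frac{C\operatorname{tr}B}{\delta M^2}.\tag{B.2}$$
For fixed $M\ge1$, the choice $\delta=1/M$ makes this $O(r/M)$.

*Step 3: the mean.* Let $\mathcal C$ be Cauchy with location $\operatorname{Re}\varsigma$ and scale $\operatorname{Im}\varsigma$, interpreted as a constant when the scale is zero. Let $f$ be a smooth nonincreasing function that equals one on $(-\infty,-3/2]$ and zero on $[-1/2,\infty)$. The claim is
$$\mathbb E\operatorname{tr}f(\mathcal K^\circ)=\sum_j\mathbb Ef(\beta_j\mathcal C)+o(r),\tag{B.3}$$
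uniformly in $y$ and $L$. It suffices to check sequences along which $\varsigma$ and the measures $\vartheta_n=r^{-1}\sum_j\beta_j\delta_{\beta_j}$ converge. If $\operatorname{tr}B=o(r)$, both sides are $o(r)$, by (B.2) and the Cauchy tail bound. Assume therefore that $\operatorname{tr}B\ge cr$.

Fix $\zeta$ in the upper half-plane. Let $R=(\mathcal K^\circ-\zeta)^{-1}$, let $R_i$ omit the $i$-th term, and put $t=\mathbb E\operatorname{tr}BR$. Then $|t|\le Cr$. By (B.2), at least half of the expected $B$-weighted spectral mass lies in a fixed interval, so $\operatorname{Im}t\ge cr$.

From now on, $\sum'$ refers to $\delta_n$. Gaussian integration by parts gives
$$I+\zeta\,\mathbb ER=\mathbb E[\omega R]B-{\sum}'c_i^2\,\mathbb E[Rv_iv_i^\top R]B,\tag{B.4}$$
where
$$\omega={\sum}'c_i(1-c_iv_i^\top Rv_i)={\sum}'\frac{c_i}{1+c_iv_i^\top R_iv_i}.$$
The last term of (B.4) has trace norm $O(1/\delta_n)=o(r)$.

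The Gaussian Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}BR)\le C/\delta_n$, and $|\operatorname{tr}B(R-R_i)|\le C$. Hence $\mathbb E|v_i^\top R_iv_i-t|^2\le Cr$. Also $|1+c_it|\ge\operatorname{Im}t/|t|\ge c$, and $1-c_iv_i^\top Rv_i$ has $L^2$ norm at most $C/\delta_n$. Therefore
$$\mathbb E\Bigl|\omega-{\sum}'\frac{c_i}{1+c_it}\Bigr|\le\frac{C\sqrt r}{\delta_n}{\sum}'c_i^2\le\frac C{\delta_n^2\sqrt r}\to0.$$
Restoring the omitted terms changes the deterministic sum by at most $C\delta_nr/\operatorname{Im}t=o(1)$. The full sum is $s(y-t/d)$, which equals $\bar\varsigma+o(1)$ by Lemma A.3. Since $(\bar\varsigma B-\zeta)^{-1}$ is bounded, (B.4) yields
$$\mathbb E\operatorname{tr}R=\sum_j\frac1{\bar\varsigma\beta_j-\zeta}+o(r)=\sum_j\mathbb E\frac1{\beta_j\mathcal C-\zeta}+o(r).$$

Consider the expected eigenvalue counting measure of $\mathcal K^\circ$ and the sum of the laws of the $\beta_j\mathcal C$. Multiply both by $\lambda^2/r$. Because
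$$\operatorname{Im}\frac{\lambda^2}{\lambda-\zeta}=\operatorname{Im}\Bigl(\zeta+\frac{\zeta^2}{\lambda-\zeta}\Bigr),$$
their Poisson integrals both converge to the limit of $\int\operatorname{Im}[\zeta\bar\varsigma/(\bar\varsigma\beta-\zeta)]\,d\vartheta_n(\beta)$. Uniqueness in the Herglotz representation gives a common vague limit. Both unweighted measures have mass $O(r/M)$ outside $[-M,M]$, so (B.3) follows.

*Step 4: concentration.* A smooth function $h$ of a standard Gaussian vector satisfies
$$\mathbb Ee^{h-\mathbb Eh}\le\mathbb Ee^{\pi^2|\nabla h|^2/8}$$
(Pisier, 1986). As a function of $G$, $\operatorname{tr}f(\mathcal K^\circ)$ has squared gradient at most $C\sum'c_i^2|v_i|^2$. The retained $c_i$ tend to zero uniformly. The chi-square moment generating function therefore gives, for each fixed $\theta$,
$$\log\mathbb E\exp\bigl\{\theta\,[\operatorname{tr}f(\mathcal K^\circ)-\mathbb E\operatorname{tr}f(\mathcal K^\circ)]\bigr\}\le C\theta^2/\delta_n=o(r).$$
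Deviations of size $\varepsilon r$ are thus negligible.

Finally, $\mathbb P(\beta_j\mathcal C<-1)=\pi^{-1}\arg(1+\beta_j\varsigma)$. Since $|1+\beta_j\varsigma|\ge c$, one has $\sum_j\mathbb P(|1+\beta_j\mathcal C|\le\varepsilon)\le C\varepsilon r$ for small $\varepsilon$. Bracketing $\mathbf 1_{(-\infty,-1)}$ between two choices of $f$ and using (B.1) completes the proof. ∎

### B.3 Proof of Lemma 4

Let $P$ be the unconditional law of $X^\pi$. Let $Q$ be the law with independent isotropic Gaussian columns in $V$ of variances $1+A_{jj}$. With $h_j=A_{jj}/(1+A_{jj})$, the standardized columns of $X$ can be represented as
$$\sqrt{1-h_j}\,Z_j+\sqrt{h_j}\,W_j.$$
Here $Z$ is white and independent of $(W_j)$, and each $W_j$ is standard Gaussian in $V$.

Given $(W_j)$, the permuted columns are independent. The density of the $j$-th, relative to standard Gaussian measure, is the Mehler kernel averaged over permutations. This kernel projects onto symmetric functions and multiplies Hermite degree $k$ by $h_j^{k/2}$. Symmetric polynomials on $V$ are freely generated by the power sums of degrees $2,\dots,n$. The squared $L^2$ norm of the kernel in its two arguments is therefore $\prod_{k=2}^n(1-h_j^k)^{-1}$.

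Convexity of relative entropy, its additivity over products, and Jensen's inequality give
$$\operatorname{KL}(P\|Q)\le-\sum_j\sum_{k=2}^n\log(1-h_j^k)\le C\sum_jh_j^2\le Cr.\tag{B.5}$$

Next put $\Delta_j=(1+A_{jj})/\sigma^2-1$ for $j\notin J$. These numbers sum to zero and have modulus at most $\delta=(r/n^3)^{1/4}$. Average $Q$ over relabelings of $J^c$. Relative to the law of $\bar X$, its density has second moment
$$\mathbb E_\rho\prod_{j\notin J}(1-\Delta_j\Delta_{\rho(j)})^{-N/2}\le e^{Nd\delta^4}\,\mathbb E_\rho\exp\Bigl(\frac N2\sum_{j\notin J}\Delta_j\Delta_{\rho(j)}\Bigr),$$
where $\rho$ is a uniform permutation. The last exponent has mean zero and changes by at most $2N\delta^2$ under a transposition. Azuma's inequality bounds the expression by $e^{Cn^3\delta^4}=e^{Cr}$.

By Cauchy–Schwarz, $Q(E)^2\le e^{Cr}\,\mathbb P(\bar X\in E)$, so $E$ is negligible under $Q$. The entropy inequality and (B.5) now give
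$$\mathbb P(X\in E)=P(E)\le\frac{Cr+\log2}{\log(1/Q(E))}\to0.\qquad∎$$

### B.4 Proof of Lemma 5

*Step 1: a permutation bound.* For unit vectors $u,v\in V$, a complex $n\times n$ matrix $M$, and a uniform permutation matrix $P$,
$$\mathbb E|(Pu)^\top MPv|^2\le C\Bigl(\max_i|M_{ii}|^2+\frac{\|M\|_{\rm F}^2}{n^2}\Bigr).\tag{B.6}$$
The diagonal part is bounded by Cauchy–Schwarz. For the rest, a fourth moment of entries of $Pu$ and $Pv$ involving $k$ distinct indices is $O(n^{-k})$. Indeed, inclusion–exclusion expresses its numerator through the sums $\sum_iu_i^av_i^b$, which vanish when $a+b=1$ and have modulus at most one when $a+b\ge2$. For $k=2,3,4$, the corresponding coefficients have total modulus at most $Cn^{k-2}\|M\|_{\rm F}^2$. This proves (B.6).

*Step 2: smoothing.* It suffices to treat an arbitrary sequence $y\in\mathcal I$ and pass to subsequences. If $\log(2+F(y))=o(r)$, then (A.4) makes $|H(y)|>\varepsilon r$ negligible, and Markov's inequality finishes the proof. Otherwise one may assume that $r\le C\log n$ and $F(y)\to\infty$.

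Take $\tau=(2-y)/0.9$, so that $\log K\le5r$. For fixed $\delta<1/3$, put $z=y+\mathrm i\tau K^{\delta-1}$. Then $\operatorname{Im}z\ge cn^{\delta-1}$. By (A.5), for large $n$,
$$\mathbb P(|H(y)-H(z)|>\varepsilon r/2)\le e^{-c\varepsilon^2r/\delta},\tag{B.7}$$
with an absolute constant $c$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\varepsilon r/4,\varepsilon r/4]$, equals one outside $[-\varepsilon r/2,\varepsilon r/2]$, and satisfies $|\chi'|\le C/r$. Define
$$\Psi(Z)=\mathbb E_\pi\,\chi(H_{Z^\pi}(z)),$$
where the subscript indicates the matrix used to compute $H$. Corollary A.2 with a small fixed $t$ shows that $\mathbb E\Psi\to0$. Since $\delta$ in (B.7) is arbitrary, it remains to prove that $\{\Psi>\alpha'/2\}$ is negligible.

*Step 3: the gradient after averaging.* Write $x=x(z)$. Let $G_j$ be the resolvent at $x$ of $N^{-1}\sum_{i\ne j}Z_iZ_i^\top$ on $V$, extended by zero on $\mathbf 1$. The Sherman–Morrison and Schur formulas give the gradient with respect to column $j$:
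$$\nabla_jH(z)=\frac2{\pi N}\operatorname{Im}(\theta_jG_jZ_j),\qquad\theta_j=-x\,[(S(Z)-x)^{-1}]_{jj}.$$

The isotropic local Marchenko–Pastur law (Bloemendal et al., 2014, Theorem 2.4 and Remark 2.11) has the following consequence. For a white Wishart matrix with comparable dimensions, with $c\le|x|\le C$ and $\operatorname{Im}x\ge cn^{\delta-1}$, the resolvent quadratic form at any deterministic unit vector is bounded by a constant, except with probability $n^{-\omega(1)}$. Here $n^{-\omega(1)}$ denotes a quantity smaller than every fixed power of $1/n$.

Call $Z$ *regular* if $|Z_j|^2\le2N$, $|\theta_j|\le C$, and $|(G_j)_{ii}|\le C$ for all $i,j$. Regularity thus fails with probability $n^{-\omega(1)}$. The diagonal bound also implies $\|G_j\|_{\rm F}^2=\operatorname{Im}\operatorname{tr}G_j/\operatorname{Im}x\le Cn^2$.

With $P_j$ the permutation of column $j$, define the vector field
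$$\mathcal V_j(Z)=\mathbb E_\pi\bigl[\mathbf 1\{Z^\pi\text{ regular}\}\,\chi'(H_{Z^\pi}(z))\,P_j^\top(\nabla_jH(z))(Z^\pi)\bigr].$$
For a unit vector $u\in V$,
$$|\langle u,\mathcal V_j\rangle|\le\frac C{rN}\,\mathbb E_\pi\Bigl[\mathbf 1\bigl\{\max_i|(G_j)_{ii}|\le C,\ |Z_j|^2\le2N\bigr\}\,|(P_ju)^\top G_jP_jZ_j|\Bigr],$$
where $G_j$ is computed from $Z^\pi$. Neither $G_j$ nor the indicator depends on $P_j$. By (B.6), $|\mathcal V_j|\le C/(r\sqrt N)$, so $|\mathcal V|\le C/r$ everywhere. The full gradient of $H(z)$ is deterministically bounded by a power of $n$. Hence $\mathbb E|\nabla\Psi-\mathcal V|=n^{-\omega(1)}$.

*Step 4: concentration.* Following the rotation argument of Maurey and Pisier (Pisier, 1986), let $Z'$ be an independent white matrix and put $Z_\theta=Z\sin\theta+Z'\cos\theta$. For each $\theta$, the matrices $Z_\theta$ and $\dot Z_\theta$ are independent and white, and
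$$\Psi(Z)-\Psi(Z')=\int_0^{\pi/2}\langle\mathcal V(Z_\theta),\dot Z_\theta\rangle\,d\theta+\int_0^{\pi/2}\langle(\nabla\Psi-\mathcal V)(Z_\theta),\dot Z_\theta\rangle\,d\theta.$$
By Jensen's inequality, the first integral has moment generating function at most $e^{Ct^2/r^2}$ for all real $t$. The second has expected modulus $n^{-\omega(1)}$. Since $\mathbb P(\Psi(Z')\le\alpha'/4)\ge1/2$ for large $n$,
$$\mathbb P(\Psi(Z)>\alpha'/2)\le2e^{-cr^2}+n^{-\omega(1)}.$$
This is negligible because $r\to\infty$ and $r\le C\log n$. ∎
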